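\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\toP}{\xrightarrow{\,p\,}}
\newcommand{\toD}{\xrightarrow{\,d\,}}
\newcommand{\Sq}{\mathcal{S}_q}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}

\title{Short proofs for moment-based estimation\\ in hierarchical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical models can be fitted without iteration by matching moments of
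group-specific estimates. Perry's main result for this procedure is that it is
consistent, and that its two-step version is asymptotically efficient and normal.
This paper gives a short, self-contained proof. The effect of estimating the
weights is written as one geometric series, whose terms are bounded by an
elementary second moment inequality. The bound involves neither the number of
groups nor their sizes, so efficiency follows from consistency of the first step,
with no rate of convergence required. We also show by example that the originally
stated conditions for efficiency omit a necessary requirement on the dispersion
estimate; the requirement used here is sharp.
\end{abstract}

\section{Introduction}

Hierarchical models describe data that arrive in groups, such as pupils in schools
or ratings by users. The groups share a vector of fixed effects, and each adds a
random effect of its own. The best linear estimate of the fixed effects weights
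each group by the inverse of its covariance matrix. Since that matrix is unknown,
one estimates the variance components in a first step and plugs them in at a second.

Moment-based versions of this scheme go back to \citet{Coch37} and \citet{Swam70}.
\citet{Perr17} extended them to arbitrary fixed effects and rank-deficient groups,
and \citet{Zhan18} used his results as the basis of a method for deeper
hierarchies. Perry's main theoretical result has three parts. The first-step
estimates are consistent; the two-step estimate is asymptotically equivalent to
the one that uses the true variance components; and it is asymptotically normal.

The proof is long, with nine supporting lemmas in a supplement. The main
difficulty is that the second-step weights depend on the data that they multiply.
Perry expands the weights to second order and controls three error terms
separately. The last of these has a bound that grows with the number of groups,
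and this growth must be offset by a rate of convergence for the first step.

In other settings it is well known that consistent weights suffice.
\citet{Ande73} treats repeated observations of one random vector, \citet{Mand94}
give general sufficient conditions, and \citet{Chau26} treats panels of fixed
length under a Lipschitz condition on the weights. \citet{Jian98} studies mixed
models fitted by restricted maximum likelihood. For Swamy's procedure, a related
efficiency statement appears in \citet{Cart86}. We know of no proof other than
Perry's for his estimator and his assumptions, which allow arbitrarily unbalanced
groups.

In this report we replace the second-order expansion by an exact one. We start
from the classical expression for a generalized least squares estimate in terms of
ordinary residuals \citep{Rao67}; \citet{Habe75} gives such an expression together
with a series expansion. Our observation is that, in a hierarchical model, the
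series can be bounded term by term, uniformly in the variance components, by a
geometric series that does not depend on the design. The remainder term disappears,
and so does the need for a rate. The inequality that bounds these terms also
shortens the consistency proof, once the covariance estimate is viewed, in the
manner of \citet{Puke76}, as a least squares fit to products of residuals. The only
limit theorem that we quote is Lyapunov's.

One hypothesis has to be corrected. As stated, Perry's Proposition~6.2 on
efficiency allows the dispersion estimate to be inconsistent, and its conclusion
can then fail. We prove it under the conditions of his consistency result, on which
his argument also depends, and we show that the condition concerning the dispersion
cannot be relaxed. Statements and numbering attributed to Perry refer to the
November 2015 revision of arXiv:1504.04941.

Sections~\ref{sec:models} and~\ref{sec:moment} recall the model and the estimators.
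Section~\ref{sec:finite} proves two finite-sample bounds, from which
Section~\ref{sec:asymptotic} deduces consistency, relative efficiency and asymptotic
normality. Section~\ref{sec:discussion} is a short discussion. The appendices,
which are not needed for the proof, give the counterexample and recover Perry's
finite-sample inequalities.

\section{Hierarchical models}
\label{sec:models}

Suppose that $N$ observations fall into $M$ groups, and that the responses in
group~$i$ are $y_i=X_i\beta+Z_iu_i+\varepsilon_i$. Here $\beta$ is a
$p$-dimensional fixed effect, $u_i$ is a $q$-dimensional random effect with
covariance $\Sigma$, and the errors have variance $\phi>0$. Take a compact singular
value decomposition $[X_i\ Z_i]=U_iD_iV_i^\T$ of rank $r_i$, and split $V_i$ into
its first $p$ rows, $V_{i1}$, and its last $q$ rows, $V_{i2}$. The group is
summarized by $\hat\theta_i=D_i^{-1}U_i^\T y_i$, which satisfies
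\begin{equation}\label{eq:model}
 \hat\theta_i=V_{i1}^\T\beta+V_{i2}^\T u_i+\phi^{1/2}D_i^{-1}e_i
\end{equation}
for a standardized error vector $e_i$. The residuals, with $N-\rho$ degrees of
freedom where $\rho=\sum_i r_i$, give a dispersion estimate $\hat\phi$.

Like Perry, we take \eqref{eq:model} as the starting point, whatever its origin,
and we allow $D_i$ to be any symmetric positive-definite matrix. In his notation,
$\hat\theta_i=V_i^\T\hat\eta_i$. We write $\norm{\cdot}$ for the Euclidean or
spectral norm and $\norm{\cdot}_\F$ for the Frobenius norm. The space $\Sq$ of
symmetric $q\times q$ matrices has inner product $\ip{S}{S'}=\tr(SS')$.

\section{Moment-based estimation}
\label{sec:moment}

\subsection{The general procedure}

Given nonrandom symmetric positive-definite weights $W_i$ of size $r_i\times r_i$,
the fixed effect estimate is
\begin{equation}\label{eq:beta}
 \hat\beta_W=\Omega^{-1}\sum_{i=1}^M V_{i1}W_i\hat\theta_i,
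 \qquad \Omega=\sum_{i=1}^M V_{i1}W_iV_{i1}^\T .
\end{equation}
To describe the covariance estimate, put
\[
 L_i=W_i^{1/2}V_{i2}^\T,\qquad R_i=W_i^{1/2}D_i^{-2}W_i^{1/2},\qquad
 \hat\gamma_i=W_i^{1/2}(\hat\theta_i-V_{i1}^\T\hat\beta_W),
\]
and define a self-adjoint operator on $\Sq$ by
$\Omega_2(S)=\sum_i L_i^\T L_iSL_i^\T L_i$. Then $\hat\Sigma_W$ is the solution of
\begin{equation}\label{eq:Sigma}
 \Omega_2(\hat\Sigma_W)=\sum_{i=1}^M L_i^\T(\hat\gamma_i\hat\gamma_i^\T-\hat\phi R_i)L_i .
\end{equation}
This is Perry's estimate, written without Kronecker products.

\subsection{Two-step estimates}

For a positive-semidefinite $q\times q$ matrix $\Gamma$, let $\hat\beta(\Gamma)$ be
the estimate \eqref{eq:beta} with weights
\[
 W_i(\Gamma)=(V_{i2}^\T\Gamma V_{i2}+D_i^{-2})^{-1}.
\]
The variance-minimizing weights are those with $\Gamma=\Gamma_*=\Sigma/\phi$. We
write $\hat\beta_*$ and $\Omega_*$ for the corresponding values of $\hat\beta_W$ and
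$\Omega$. The two-step estimate is $\hat\beta(\hat\Gamma)$, where
$\hat\Gamma=\hat\Sigma_W/\hat\phi$. If this ratio is undefined or is not positive
semidefinite, it may be replaced by any positive-semidefinite function of
$(\hat\phi,\hat\Sigma_W)$, for example by a projection.

\section{Finite sample properties of moment-based estimates}
\label{sec:finite}

\subsection{Theoretical framework}

The assumptions are Perry's, in the same order. The quantities $p$, $q$, $\beta$,
$\Sigma$, $\phi$, $\mu$, $\lambda$ and $\nu$ are fixed. Everything else may depend
on $N$.

\begin{assumption}\label{a:1}
The random effects are $u_i=\Sigma^{1/2}\tilde u_i$, where the $\tilde u_i$ are
independent and identically distributed with mean zero, identity covariance and
$\E\norm{\tilde u_i}^4\le\mu$.
\end{assumption}

\begin{assumption}\label{a:2}
The matrix $\sum_iV_{i1}V_{i1}^\T$ is invertible, and so is the operator
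$S\mapsto\sum_iV_{i2}V_{i2}^\T SV_{i2}V_{i2}^\T$ on $\Sq$.
\end{assumption}

\begin{assumption}\label{a:3}
Relation \eqref{eq:model} holds, where $e_i$ has mean zero, identity covariance and
$\E\norm{e_i}^4\le\lambda$. The vectors $u_1,\dots,u_M,e_1,\dots,e_M$ are mutually
independent.
\end{assumption}

\begin{assumption}\label{a:4}
We have $\rho<N$ and $\E(\hat\phi/\phi-1)^2\le\nu/(N-\rho)$.
\end{assumption}

\begin{assumption}\label{a:5}
There is a constant $\kappa=\kappa_N$ such that
$W_i(V_{i2}^\T\Sigma V_{i2}+\phi D_i^{-2})W_i\preceq\kappa W_i$ for all $i$.
\end{assumption}

Perry also requires $\hat\phi$ to be independent of the $u_i$ and $e_i$, which we do
not need. A known dispersion corresponds to $\nu=0$.

The weighted errors $\gamma_i=W_i^{1/2}(\hat\theta_i-V_{i1}^\T\beta)$ are independent
with mean zero. Each is the image of the vector $(\tilde u_i,e_i)$ under the matrix
$A_i=[L_i\Sigma^{1/2}\ \ \phi^{1/2}W_i^{1/2}D_i^{-1}]$, and Assumption~\ref{a:5}
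says that
\begin{equation}\label{eq:cov}
 \cov(\gamma_i)=A_iA_i^\T=L_i\Sigma L_i^\T+\phi R_i\preceq\kappa I .
\end{equation}
In particular, $\norm{\gamma_i}^2\le\kappa(\norm{\tilde u_i}^2+\norm{e_i}^2)$. Stack
the $\gamma_i$ into a vector $\gamma$ of length $\rho$, and set
$m=\mu^{1/2}+\lambda^{1/2}$. Then
\begin{equation}\label{eq:moments}
 \E\norm{\gamma_i}^4\le\kappa^2m^2,\qquad
 \E\norm{A\gamma}^2\le\kappa\norm{A}_\F^2\quad\text{for every nonrandom matrix }A .
\end{equation}

\subsection{Existence}

The quadratic forms of $\Omega$ and $\Omega_2$ are
\begin{equation}\label{eq:forms}
 t^\T\Omega t=\sum_i\norm{W_i^{1/2}V_{i1}^\T t}^2,\qquad
 \ip{S}{\Omega_2(S)}=\sum_i\norm{L_iSL_i^\T}_\F^2 .
\end{equation}
Whether either vanishes does not depend on the choice of positive-definite weights.
For $W_i=I$ they are positive definite by Assumption~\ref{a:2}. Hence $\Omega$ and
$\Omega_2$ are always invertible, and the estimates exist.

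Stack the blocks $Q_i=W_i^{1/2}V_{i1}^\T\Omega^{-1/2}$ into a $\rho\times p$ matrix
$Q$, so that $Q^\T Q=I_p$. Let $H=QQ^\T$ and $P=I-H$ be the associated orthogonal
projections. With $\hat\gamma$ the stacked residuals, \eqref{eq:beta} becomes
\begin{equation}\label{eq:ols}
 \Omega^{1/2}(\hat\beta_W-\beta)=Q^\T\gamma,\qquad \hat\gamma=P\gamma .
\end{equation}

\subsection{Concentration}

Our first result bounds the errors of the first-step estimates.

\begin{proposition}\label{p:conc}
Under Assumptions~\ref{a:1}--\ref{a:5}, with $s^2=\tr(\Omega_2^{-1})$,
\[
 \E\norm{\hat\beta_W-\beta}^2\le\kappa\tr(\Omega^{-1}),\qquad
 \E\norm{\hat\Sigma_W-\Sigma}_\F\le\kappa s\Big\{2p^{1/2}+m+
   \Big(\frac{\nu\rho}{N-\rho}\Big)^{1/2}\Big\}.
\]
The first bound does not require Assumption~\ref{a:4}.
\end{proposition}

\begin{proof}
The first bound is \eqref{eq:moments} with $A=\Omega^{-1/2}Q^\T$.

For the second, let $\{S_l\}$ be an orthonormal basis of $\Sq$. Let $T_l$ be the
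block-diagonal matrix with blocks $T_{li}=L_i\,\Omega_2^{-1}(S_l)\,L_i^\T$, and let
$R=\diag(R_i)$. By \eqref{eq:forms},
$\sum_l\norm{T_l}_\F^2=\sum_l\ip{\Omega_2^{-1}(S_l)}{S_l}=s^2$. By \eqref{eq:cov},
\[
 \Omega_2(\Sigma)=\sum_iL_i^\T\{\E(\gamma_i\gamma_i^\T)-\phi R_i\}L_i .
\]
Subtract this from \eqref{eq:Sigma} and take the inner product with
$\Omega_2^{-1}(S_l)$ to get
\[
 \ip{S_l}{\hat\Sigma_W-\Sigma}
 =\underbrace{\hat\gamma^\T T_l\hat\gamma-\gamma^\T T_l\gamma}_{\xi_{1l}}
 +\underbrace{\gamma^\T T_l\gamma-\E(\gamma^\T T_l\gamma)}_{\xi_{2l}}
 +\underbrace{(\phi-\hat\phi)\tr(T_lR)}_{\xi_{3l}} .
\]
We bound the three vectors $\xi_1$, $\xi_2$ and $\xi_3$ in turn.

Since $\hat\gamma=P\gamma$ and $T_l$ is symmetric,
$\xi_{1l}=-(H\gamma)^\T T_l(I+P)\gamma$. The Cauchy--Schwarz inequality and
\eqref{eq:moments} give
\[
 (\E\norm{\xi_1})^2\le\E\norm{H\gamma}^2\sum_l\E\norm{T_l(I+P)\gamma}^2
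 \le\kappa p\cdot4\kappa s^2 .
\]
By independence and \eqref{eq:moments},
\[
 \E\norm{\xi_2}^2=\sum_{l,i}\var(\gamma_i^\T T_{li}\gamma_i)
 \le\sum_{l,i}\norm{T_{li}}^2\,\E\norm{\gamma_i}^4\le\kappa^2m^2s^2 .
\]
Finally, $\norm{\phi R}_\F^2\le\kappa^2\rho$ by \eqref{eq:cov}, so
$\E\norm{\xi_3}^2\le\kappa^2\rho s^2\nu/(N-\rho)$ by Assumption~\ref{a:4}. The triangle
inequality completes the proof.
\end{proof}

\subsection{Near relative efficiency}

The next result shows that $\hat\beta(\Gamma)$ is close to $\hat\beta_*$
simultaneously for all $\Gamma$ near $\Gamma_*$. When $\Sigma\succ0$, we measure
nearness by the relative error
$\Delta=\Delta(\Gamma)=\Gamma_*^{-1/2}\Gamma\,\Gamma_*^{-1/2}-I_q$.

\begin{proposition}\label{p:uniform}
Suppose that Assumptions~\ref{a:1}--\ref{a:3} hold and that $\Sigma\succ0$. For
$0<\delta<1/q$,
\[
 \E\sup_{\Gamma:\ \norm{\Delta(\Gamma)}_\F\le\delta}
 \norm{\Omega_*^{1/2}\{\hat\beta(\Gamma)-\hat\beta_*\}}
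 \le(p\phi)^{1/2}\frac{q\delta}{1-q\delta}.
\]
\end{proposition}

\begin{proof}
Use the preceding notation with $W_i=W_i(\Gamma_*)$, for which
$\cov(\gamma)=\phi I$ and $\kappa=\phi$. Put $K_i=L_i\Gamma_*^{1/2}$. Then
$K_iK_i^\T+R_i=I$, so $\norm{K_i}\le1$, and
\[
 W_i^{1/2}W_i(\Gamma)^{-1}W_i^{1/2}=L_i\Gamma L_i^\T+R_i=I+K_i\Delta K_i^\T .
\]
The matrix $B=\diag(K_i\Delta K_i^\T)$ is linear in $\Delta$, with
$\norm{B}\le\norm{\Delta}<1$. In terms of
$b=\Omega_*^{1/2}\{\hat\beta(\Gamma)-\beta\}$, the equation \eqref{eq:beta} that
defines $\hat\beta(\Gamma)$ reads
\begin{equation}\label{eq:normal}
 Q^\T(I+B)^{-1}(\gamma-Qb)=0 .
\end{equation}
Lemma~\ref{l:series} below solves this equation. Subtracting \eqref{eq:ols} from the
solution gives
\begin{equation}\label{eq:series}
 \Omega_*^{1/2}\{\hat\beta(\Gamma)-\hat\beta_*\}=\sum_{k\ge1}(-1)^kQ^\T(BP)^k\gamma .
\end{equation}

List the entries of $\Delta$ as $\Delta_1,\dots,\Delta_{q^2}$. By linearity,
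$B=\sum_j\Delta_jB_j$, where the $B_j$ do not depend on $\Gamma$ and
$\norm{B_j}\le1$. Multiply out $(BP)^k$. The coefficients
$\Delta_{j_1}\cdots\Delta_{j_k}$ have sum of squares $\norm{\Delta}_\F^{2k}$, so by
the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Y}
 \norm{Q^\T(BP)^k\gamma}\le\norm{\Delta}_\F^k\,Y_k,\qquad
 Y_k^2=\sum_{j_1,\dots,j_k}\norm{Q^\T B_{j_1}P\cdots B_{j_k}P\gamma}^2 .
\end{equation}
The variable $Y_k$ does not depend on $\Gamma$. Each of its $q^{2k}$ terms involves a
nonrandom matrix with $p$ rows and spectral norm at most one, so
$\E Y_k^2\le q^{2k}p\phi$ by \eqref{eq:moments}. The supremum is therefore at most
$\sum_{k\ge1}\delta^kY_k$, whose mean is at most
$(p\phi)^{1/2}\sum_{k\ge1}(q\delta)^k$.
\end{proof}

The lemma is a form of the classical expansion mentioned in the introduction
\citep{Rao67,Habe75}.

\begin{lemma}\label{l:series}
If $\norm{B}<1$ and $b$ satisfies \eqref{eq:normal}, then
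$b=Q^\T(I+BP)^{-1}\gamma=\sum_{k\ge0}Q^\T(-BP)^k\gamma$.
\end{lemma}

\begin{proof}
Put $w=(I+B)^{-1}(\gamma-Qb)$ and $v=Qb+w$. As $Q^\T w=0$, we have $Q^\T v=b$ and
$Pv=w$. Thus $(I+BP)v=Qb+w+Bw=\gamma$. Since $\norm{BP}<1$, the matrix $I+BP$ is
inverted by its geometric series.
\end{proof}

\section{Asymptotic properties of two-step estimates}
\label{sec:asymptotic}

We now let $N\to\infty$, adding Perry's last assumption on the first-step weights.

\begin{assumption}\label{a:6}
The constants in Assumption~\ref{a:5} satisfy $\limsup_N\kappa_N<\infty$.
\end{assumption}

Let $\omega$ and $\omega_2$ be the smallest eigenvalues of $\Omega$ and $\Omega_2$
for the first-step weights. The only growth condition needed for the variance
components is
\begin{equation}\label{eq:growth}
 \omega_2\to\infty,\qquad \frac{\nu\rho}{(N-\rho)\,\omega_2}\to0 .
\end{equation}
For $\nu>0$ the second part says that $\omega_2(N/\rho-1)\to\infty$, so
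\eqref{eq:growth} is the hypothesis of Perry's Proposition~6.1(b).

\begin{proposition}[Consistency]\label{p:consistent}
Let Assumptions~\ref{a:1}--\ref{a:6} hold. If $\omega\to\infty$, then
$\hat\beta_W\toP\beta$. If \eqref{eq:growth} holds, then $\hat\Sigma_W\toP\Sigma$.
\end{proposition}

\begin{proof}
Use $\tr(\Omega^{-1})\le p/\omega$ and $s^2\le q^2/\omega_2$ in
Proposition~\ref{p:conc}.
\end{proof}

Relative efficiency requires no further growth condition.

\begin{proposition}[Relative efficiency]\label{p:efficient}
Let Assumptions~\ref{a:1}--\ref{a:6} and condition \eqref{eq:growth} hold, with
$\Sigma\succ0$. Then $\Omega_*^{1/2}\{\hat\beta(\hat\Gamma)-\hat\beta_*\}\toP0$.
Under Assumptions~\ref{a:1}--\ref{a:3} and $\Sigma\succ0$ alone, the same is true
with any consistent estimate of $\Gamma_*$ in place of $\hat\Gamma$.
\end{proposition}

\begin{proof}
By \eqref{eq:forms} and \eqref{eq:cov},
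\begin{equation}\label{eq:omega2}
 \omega_2\norm{\Sigma}_\F^2\le\sum_i\norm{L_i\Sigma L_i^\T}_\F^2\le\kappa^2\rho .
\end{equation}
So \eqref{eq:growth} forces $\nu/(N-\rho)\to0$, and $\hat\phi\toP\phi$. Together with
Proposition~\ref{p:consistent}, this gives $\hat\Gamma\toP\Gamma_*$, which is all
that we use from here on. For $\epsilon>0$ and $0<\delta<1/q$,
Proposition~\ref{p:uniform} and Markov's inequality give
\[
 \Pr\big[\norm{\Omega_*^{1/2}\{\hat\beta(\hat\Gamma)-\hat\beta_*\}}>\epsilon\big]
 \le\Pr\{\norm{\Delta(\hat\Gamma)}_\F>\delta\}
   +\frac{(p\phi)^{1/2}q\delta}{\epsilon(1-q\delta)} .
\]
Let $N\to\infty$, and then let $\delta\to0$.
\end{proof}

For comparison, Perry's Proposition~6.2 assumes, in place of \eqref{eq:growth}, that
\begin{equation}\label{eq:printed}
 \rho\to\infty,\qquad (N-\rho)\log\rho\to\infty,\qquad
 (\omega_2^2/\rho)\log\rho\to\infty .
\end{equation}
These conditions imply $\omega_2\to\infty$. They therefore imply \eqref{eq:growth}
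when the dispersion is known or when $N/\rho$ is bounded away from one, and in those
cases Proposition~\ref{p:efficient} lets $\omega_2$ diverge arbitrarily slowly.
In general, \eqref{eq:printed} is not sufficient. Appendix~\ref{app:example} gives a
counterexample in every regime where $\omega_2\to\infty$ but $\omega_2(N/\rho-1)$
stays bounded. Thus the second part of \eqref{eq:growth} excludes only growth rates
at which the assertion is false.

The last step is the usual central limit argument for least squares
\citep[cf.][]{Eick63}. Let $h=\max_i\norm{Q_i}^2$ be the largest group leverage,
computed with the weights $W_i(\Gamma_*)$.

\begin{proposition}[Asymptotic normality]\label{p:normal}
If Assumptions~\ref{a:1}--\ref{a:3} hold and $h\to0$, then
$\Omega_*^{1/2}(\hat\beta_*-\beta)\toD\mathcal N(0,\phi I_p)$. If the hypotheses of
Proposition~\ref{p:efficient} also hold, then
$\Omega_*^{1/2}\{\hat\beta(\hat\Gamma)-\beta\}\toD\mathcal N(0,\phi I_p)$.
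\end{proposition}

\begin{proof}
For a unit vector $t$, \eqref{eq:ols} gives
$t^\T\Omega_*^{1/2}(\hat\beta_*-\beta)=\sum_i(Q_it)^\T\gamma_i$. The summands are
independent and centred, with total variance $\phi\sum_i\norm{Q_it}^2=\phi$. By
\eqref{eq:moments}, their fourth moments sum to at most
$\phi^2m^2\sum_i\norm{Q_it}^4\le\phi^2m^2h\to0$. Lyapunov's theorem and the
Cram\'er--Wold device give the first claim. Proposition~\ref{p:efficient} then gives
the second.
\end{proof}

Perry's Proposition~6.3 and Corollary~6.4 assume that
$\sum_i\norm{\Omega_*^{-1}V_{i1}W_i(\Gamma_*)V_{i1}^\T}^4\to0$. This implies
$h\to0$, because the matrix in the $i$th term is similar to $Q_i^\T Q_i$ and so has
norm at least $\norm{Q_i}^2$. His limiting covariance $I_p$ corresponds to the
normalization $\phi=1$.

\section{Discussion}
\label{sec:discussion}

We have derived the asymptotic theory of the moment-based estimates from two
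finite-sample bounds, both resting on the moment inequalities \eqref{eq:moments}.
The saving in the efficiency argument comes from keeping the matrix $Q^\T$, which
has only $p$ rows, at the front of every term in \eqref{eq:series}. Each term is
then a combination of $p$-dimensional linear statistics with bounded variance.
Stopping the series after a fixed number of terms, and bounding the remainder by a
multiple of $\norm{\gamma}$, is what introduces the factor $\rho^{1/2}$.

Proposition~\ref{p:uniform} uses only the first two moments of $\gamma$, and
Proposition~\ref{p:efficient} puts no restriction on how the estimated weights
depend on the data. Efficiency therefore persists if the first step is replaced by
any other consistent method.

The scope of the model is unchanged. Efficiency is proved for $\Sigma\succ0$ and
for fixed $p$ and $q$. For hierarchical generalized linear models,
Assumption~\ref{a:3} is only an approximation, and we have not analysed the
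resulting error.

\appendix

\section{Sharpness of the growth condition}
\label{app:example}

Take the Gaussian linear model with $p=q=1$, $\beta=0$ and $\Sigma=\phi=1$. Choose
integers $k,d\ge1$ and a number $a\in(0,1/2]$, varying along a sequence so that
\[
 ka^2\to\infty,\qquad a^2d\le c_0
\]
for a constant $c_0$, and put $n=\lfloor ka^2\rfloor$. Give each group one
observation with predictors $(x_i,z_i)$. There are $n$ groups with predictors
$(1,0)$, $n$ with $(1,1)$, and $k$ with $(0,z)$, where $z^2/(1+z^2)=a$. Add to the
first group $d$ observations with predictors $(0,0)$. Then $\rho=2n+k$ and
$N-\rho=d$, and the residual mean square $\hat\phi$ is distributed as $\chi^2_d/d$,
independently of the $u_i$ and $e_i$. Use the weights $W_i(1)$ in the first step.
Assumptions~\ref{a:1}--\ref{a:6} hold with $\kappa=1$, $\mu=\lambda=3$ and $\nu=2$.

Write $a_i=z_i^2/(1+z_i^2)$. Then $L_i^2=a_i$, $R_i=1-a_i$, and
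$\omega_2=\sum_ia_i^2=n/4+ka^2$. Hence
\[
 \rho\asymp k,\qquad\omega_2\asymp ka^2,\qquad\omega_2(N/\rho-1)\asymp a^2d .
\]
Up to constant factors, we can thus realize any sequences $\rho$, $\omega_2$ and
$N-\rho$ for which $\omega_2\to\infty$ and $\omega_2(N/\rho-1)$ is bounded, subject
to the constraint $\omega_2=O(\rho)$ imposed by \eqref{eq:omega2}. The choice
$a=1/2$, $d=1$ satisfies \eqref{eq:printed}. So does the choice $a=k^{-1/4}$,
$d=\lfloor k^{1/2}\rfloor$, for which $\hat\phi$ is consistent.

Let $\hat\Sigma^0$ be the solution of \eqref{eq:Sigma} with $\hat\phi$ replaced by
$1$. Proposition~\ref{p:consistent}, with $\nu=0$, shows that $\hat\Sigma^0\toP1$.
From \eqref{eq:Sigma},
\[
 \hat\Sigma_W-\hat\phi=(\hat\Sigma^0-1)+c\,(1-\hat\phi),\qquad
 c=\frac{\sum_ia_i}{\sum_ia_i^2}\ge\frac{4}{5a}.
\]
The event $1-\hat\phi\ge d^{-1/2}/2$ has positive probability for each $d$, and this
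probability has a positive limit as $d\to\infty$. On this event $\hat\phi<1$ and
$c(1-\hat\phi)\ge2/(5c_0^{1/2})$. It follows that
$\hat\Gamma\ge1+1/(5c_0^{1/2})$ with probability bounded away from zero for large $N$.

Let $\bar y_1$ and $\bar y_2$ be the means of the responses with predictors $(1,0)$
and $(1,1)$. Then $\hat\beta(\Gamma)=\bar y_1+(\bar y_2-\bar y_1)/(2+\Gamma)$ and
$\Omega_*=3n/2$, so that
\begin{equation}\label{eq:gap}
 \Omega_*^{1/2}\{\hat\beta(\hat\Gamma)-\hat\beta_*\}
 =\Big(\frac1{2+\hat\Gamma}-\frac13\Big)\zeta,\qquad
 \zeta=\Omega_*^{1/2}(\bar y_2-\bar y_1)\sim\mathcal N(0,9/2).
\end{equation}
Since $\zeta$ has a fixed continuous distribution, \eqref{eq:gap} does not tend to
zero in probability. Relative efficiency fails.

The normal limit fails as well, although Perry's leverage condition holds, since
$\sum_iQ_i^8\le h^3$ and $h=2/(3n)$. Indeed, \eqref{eq:gap} is a function of
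$(P\gamma,\hat\phi)$, and so it is independent of the standard normal variable
$\Omega_*^{1/2}(\hat\beta_*-\beta)=Q^\T\gamma$. Characteristic functions show that
their sum could converge to $\mathcal N(0,1)$ only if \eqref{eq:gap} tended to zero.

\section{Perry's finite-sample inequalities}

Perry's Proposition~5.6 states that
$\Pr(\norm{\hat\Sigma_W-\Sigma}_\F\ge\kappa sC/\epsilon)\le\epsilon$ with $C=C_0/2$,
where
\[
 C_0=9p^{3/2}+3(\lambda+2)^{1/2}+\mu^{1/2}+\{\nu\rho/(N-\rho)\}^{1/2}.
\]
Proposition~\ref{p:conc} and Markov's inequality give this for all $\epsilon$ with a
constant smaller than $C_0$. His factor $1/2$ comes from a slip in solving
$\epsilon=1/a+3/a^2$, and we do not claim it for all $\epsilon$. It does hold for
$\epsilon\le1/8$. By the bounds in the proof of Proposition~\ref{p:conc}, the events
$\norm{\xi_1}\ge9p^{3/2}\kappa s/(2\epsilon)$ and
$\norm{\xi_2+\xi_3}\ge(C_0-9p^{3/2})\kappa s/(2\epsilon)$ have probabilities at most
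$4\epsilon/9$ and $4\epsilon^2$, whose sum is then less than $\epsilon$.

His Proposition~5.8 concerns a set of positive-definite matrices $\Gamma$ on which
$\norm{\Gamma_*^{-1}\Gamma-I}\le\tau$ and $\norm{\Gamma^{-1}\Gamma_*-I}\le\tau$,
where $\tau$ need not be small. On such a set $\norm{\Delta}\le\tau$ and
$I+\Delta\succeq(1+\tau)^{-1}I$. Since $\norm{K_i}\le1$, the same two bounds hold
with $B$ in place of $\Delta$. Define $w$ as in Lemma~\ref{l:series}, so that
$\gamma=Qb+(I+B)w$ and $Q^\T w=0$. Multiplying by $w^\T$, $P$ and $Q^\T$ in turn
gives
\[
 \norm{w}\le(1+\tau)\norm{\gamma},\qquad w=P\gamma-PBw,\qquad b-Q^\T\gamma=-Q^\T Bw .
\]
For $\tau\ge1$ it follows that $\norm{b-Q^\T\gamma}\le2\tau^2\norm{\gamma}$. For
$\tau<1$, substitute the second relation into the third and use \eqref{eq:Y}. In
both cases $\norm{b-Q^\T\gamma}\le q^{1/2}\tau Y_1+2\tau^2\norm{\gamma}$, and so
\[
 \E\sup_\Gamma\norm{\Omega_*^{1/2}\{\hat\beta(\Gamma)-\hat\beta_*\}}^2
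 \le\phi\,\tau^2(2pq^3+8\rho\tau^2).
\]
With his normalization $\phi=1$, Markov's inequality gives Proposition~5.8, whose
constant is at least $432pq^3+6912\rho\tau^2$.

\end{document}
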